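# The Closure of Markov Bi-causal Couplings: Rigidity for Two Assets and Density for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for bi-causal optimal transport often search over Markov couplings, whose joint dynamics depend only on the current states. We ask which bi-causal couplings these models can approximate while keeping the marginal laws exact. In discrete time they approximate all of them, provided the transition kernels are atomless. For Brownian marginals of dimensions $d_1\ge\dots\ge d_k$ we prove a dichotomy. If $d_2+\dots+d_k=1$, the strong Markov couplings obey a universal Hölder estimate and form a compact proper subset of the bi-causal couplings. In every other case, smooth elliptic Markov diffusions are dense. Thus local correlation models approximate the whole path law of any stochastic correlation model on three or more Brownian assets, but cannot do so on two. We compute the resulting price gap exactly for a payoff that depends on three dates.

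## 1 Introduction

A coupling of stochastic processes is bi-causal if each process keeps its own dynamics when the past of the others is revealed. These couplings are the admissible models in robust hedging when the law of each asset is known and their dependence is not. A general bi-causal coupling has memory, since it may choose the dependence of the next increments from the entire joint history. A Markov coupling uses only the current states, which makes it easier to parameterize and simulate.

Cao et al. (2026) compute bi-causal optimal transport by training such a Markov simulator. Their Lemma 1 identifies the set $\mathcal M_{\rm bc}$ of Markov bi-causal couplings with the set $\Pi_{\rm bc}$ of all bi-causal couplings, and their Theorem 1 is stated over the weak closure $\overline{\mathcal M}_{\rm bc}$. The proof of that lemma treats only the Markov elements of $\Pi_{\rm bc}$, and the two sets differ even for Gaussian random walks (Proposition 1). The optimal value for their additive costs is unaffected. For path-dependent costs, however, a question arises: *what is the closure of the Markov bi-causal couplings?*

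To imitate memory, a Markov process must store its past in its position. The difficulty is that each component has a prescribed Markov law, so the information must be held in the relative position of the components. In continuous time no component can be slowed down, and trajectories that carry different information must pass one another without meeting.

**Our work and contributions.** We answer the question for atomless Markov sequences and for Brownian motions in all dimensions.

*Density in discrete time.* For atomless kernels, $\overline{\mathcal M}_{\rm bc}=\Pi_{\rm bc}$ (Theorem 1). The kernels need not be continuous or have densities.

*A dichotomy in continuous time.* For two Brownian motions, one of them scalar, the strong Markov couplings are characterized by a Hölder estimate and form a closed set (Theorem 2). No ellipticity or regularity of the correlation is assumed. For every other number of marginals and choice of dimensions, smooth Markov diffusions are dense in $\Pi_{\rm bc}$ (Theorem 3).

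*An exact price gap.* We give a payoff on two assets whose lowest price is $0$ over local correlation models and about $-0.798$ over all bi-causal models. The gap disappears when the local correlations may also involve a third asset that does not enter the payoff (Proposition 1).

**Related literature.** For additive costs, dynamic programming shows that Markov couplings suffice (Backhoff et al. 2017, Moulos 2021). Existing density theorems concern Monge couplings, whose maps may use the whole past (Émery 2005, Beiglböck and Lacker 2018, Beiglböck, Pammer and Schrott 2022, Cont and Lim 2024). Bartl, Beiglböck and Pammer (2021) show that Markov processes are dense among filtered processes, with no marginal laws prescribed. Hiding information in the fine digits of a state is a familiar device in this literature. In Theorem 1 we share the information between the two components by a one-time pad.

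The closest precedent for Theorem 2 is Lowther (2009), who proved that the strong Markov property survives limits of one-dimensional martingale diffusions. His method goes back to the coupling argument of Hobson (1998); see also Beiglböck, Pammer and Schachermayer (2022). Lowther also gave a planar counterexample, which stores information in a frozen coordinate and so has no analogue with Brownian marginals. The multidimensional compactness theorem of Pammer, Robinson and Schachermayer (2022) assumes uniform local Lipschitz bounds on the coefficients. Theorem 2 gives a multidimensional class where no such bounds are needed. Its proof combines Hobson's argument with reflection coupling (Lindvall and Rogers 1986) and the conditionally independent gluing of Yamada and Watanabe (1971).

Local correlation models are described by Langnau (2009). Markovian projection matches the one-time marginals of a given model (Gyöngy 1986), and it matches path functionals after the state is enlarged (Brunick and Shreve 2013). Theorem 3 approximates the full path law on the original state space. Its thin, non-intersecting structures recall the fibres by which Camar-Eddine and Seppecher (2002) obtain nonlocal limits of diffusion energies in dimension at least three. Their coefficients are unbounded, whereas all our variances are fixed.

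**Paper organization.** Section 2 treats discrete time. Sections 3 and 4 give the two halves of the dichotomy. Section 5 applies them to robust hedging, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Bi-causal couplings of Markov sequences

### 2.1 Set-up and notation

Let $S=\mathbb R^d$. Let $\mu,\mu'$ be Markov laws on $S^{N+1}$ with kernels $T_n,T_n'$ and time-$n$ marginals $\mu_n,\mu_n'$. Write $Z_n=(Y_n,Y_n')$ and $Z_{0:n}=(Z_0,\dots,Z_n)$.

A coupling of $\mu$ and $\mu'$ belongs to $\Pi_{\rm bc}(\mu,\mu')$ if, for each $n\ge1$, the conditional law of $Z_n$ given $Z_{0:n-1}$ couples $T_n(\cdot\,|\,Y_{n-1})$ and $T_n'(\cdot\,|\,Y'_{n-1})$. It belongs to $\mathcal M_{\rm bc}(\mu,\mu')$ if, in addition, this conditional law depends only on $Z_{n-1}$. Closures always refer to weak convergence on path space.

### 2.2 Density of Markov couplings

**Theorem 1 (Discrete time).** *If all the measures $T_n(\cdot\,|\,y)$ and $T_n'(\cdot\,|\,y')$ are atomless, then*
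$$\overline{\mathcal M}_{\rm bc}(\mu,\mu')=\Pi_{\rm bc}(\mu,\mu').$$

**Remark 1 (Proof sketch).** We colour small cubes with the elements of a cyclic group, so that the colour of each component is almost uniform. The kernel then makes the sum of the two colours equal to a code for the discretized history. The next kernel reads the history from the current pair of states.

## 3 Bi-causal couplings of Brownian motions

### 3.1 Set-up and notation

Fix $k\ge2$, dimensions $d_1\ge\dots\ge d_k\ge1$ with sum $D$, and a horizon $N>0$. Let $\mathcal A$ be the compact convex set of positive semidefinite $D\times D$ matrices with diagonal blocks $I_{d_1},\dots,I_{d_k}$.

**Bi-causal couplings.** Let $\Pi_{s,t}(\nu)$ be the set of laws on $C([s,t];\mathbb R^D)$ under which $Z_s\sim\nu$ and each of the $k$ blocks of the canonical process $Z$ is a standard Brownian motion in the filtration of $Z$. By Lévy's characterization, this means that $Z-Z_s$ is a martingale with
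$$d\langle Z\rangle_u=A_u\,du,\qquad A_u\in\mathcal A.$$
We call $A_u$ the covariance. The set $\Pi_{s,t}(\nu)$ is tight and closed, hence compact. We put $\Pi_{\rm bc}=\Pi_{0,N}(\delta_0)$ and keep the word bi-causal when $k>2$.

**Markov couplings.** Let $\mathcal M_{\rm bc}$ be the set of strong Markov laws in $\Pi_{\rm bc}$, in the following sense. For each $t\le N$ and each bounded Lipschitz $g$, there is a bounded Borel function $V$ with $V(t,\cdot)=g$ such that $V(u,Z_u)$, $u\le t$, is a right-continuous martingale. By the optional section theorem, this is the usual requirement that $\mathbb E[g(Z_t)\,|\,\mathcal F_\tau]=V(\tau,Z_\tau)$ for all stopping times $\tau\le t$ of the augmented filtration.

**Local correlation models.** Let $\mathcal L\subset\mathcal M_{\rm bc}$ be the set of laws of
$$dZ_u=a(u,Z_u)^{1/2}\,dB_u,\qquad Z_0=0,$$
where $a$ takes values in $\mathcal A$, is smooth with bounded derivatives, and is uniformly positive definite.

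### 3.2 Rigidity when one of two marginals is scalar

Suppose that $D-d_1=1$, so that $Z=(Y,Y')\in\mathbb R^{d_1}\times\mathbb R$. Define the metric
$$\mathsf d(z_1,z_2)=|y_1'-y_2'|+|y_1-y_2|+2N^{1/4}|y_1-y_2|^{1/2}.$$
Let $\mathcal G$ be the set of bounded functions that are $1$-Lipschitz for the norm $|y|+|y'|$.

**Theorem 2 (Rigidity).** *Let $D-d_1=1$. A law $\pi\in\Pi_{\rm bc}$ is strong Markov if and only if, for all $s<t$ and $g\in\mathcal G$, there is a function $f$ on $\mathbb R^D$ with*
$$\mathbb E_\pi[g(Z_t)\,|\,Z_{[0,s]}]=f(Z_s),\qquad |f(z_1)-f(z_2)|\le\mathsf d(z_1,z_2).\tag{1}$$
*Moreover, $\mathcal M_{\rm bc}$ is compact, and $\overline{\mathcal L}\subset\mathcal M_{\rm bc}\subsetneq\Pi_{\rm bc}$.*

**Remark 2 (Proof sketch).** Start two copies of the coupling at nearby points and make their $Y$-components coalesce. The remaining difference is a scalar continuous martingale, which cannot change sign without vanishing. When it vanishes, the two copies are at the same point and have the same conditional future.

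## 4 Density of local correlation models

### 4.1 Main result

**Theorem 3 (Density).** *If $D-d_1\ge2$, then $\overline{\mathcal L}=\overline{\mathcal M}_{\rm bc}=\Pi_{\rm bc}$.*

Theorems 2 and 3 together cover all dimensions. The smallest dense cases are three scalar Brownian motions and two planar ones.

**Remark 3 (Proof sketch).** Any covariance can be imitated by alternating rapidly between singular ones. A Brownian motion with singular covariance stays in a hyperplane, so the hyperplane can record a label for the past. However, different hyperplanes intersect, and the motions hit the intersections. We therefore let one population cross the hyperplanes of another only along affine subspaces of codimension two, which the other population almost surely misses. This changes the dynamics for a negligible amount of time. Motion along such subspaces is where $D-d_1\ge2$ is used.

### 4.2 Building blocks

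A *regular field* on $[s,t]$ is a possibly rectangular matrix field $\sigma(u,z)$ with $\sigma\sigma^\top\in\mathcal A$ that is Lipschitz on each of finitely many time strips. Let $P^\sigma_\nu$ be the law of the solution of $dZ=\sigma(u,Z)\,dB$ with $Z_s\sim\nu$. Let $\mathcal C_{s,t}(\nu)\subset\Pi_{s,t}(\nu)$ be the closure of these laws.

A *grating* with normal $v\neq0$ is a set $H=\{z:v\cdot z\in b+\delta\mathbb Z\}$ with $\delta>0$. The next three lemmas assume $D-d_1\ge2$.

**Lemma 1 (Crossing a grating).** *For each grating $H$ there is a linear map $p:\mathbb R^D\to\mathbb R^2$ with the following property. Suppose that $\nu(H)=0$, that $K\subset H$ is compact, and that $p(K)\cap(c+\mathbb Q^2)=\emptyset$ for some $c\in\mathbb R^2$. Then every $P\in\mathcal C_{s,t}(\nu)$ is a limit of laws $P^j\in\mathcal C_{s,t}(\nu)$ with $P^j(Z\text{ hits }K)\to0$.*

**Lemma 2 (Adding a population).** *Let $H$ be a grating with normal $v$, and let $\Sigma\in\mathcal A$ satisfy $\Sigma v=0$. Suppose that $\nu^0(H)=0$ and $\nu^1(H)=1$. Let $P^0\in\mathcal C_{s,t}(\nu^0)$, and let $P^1$ be the law of Brownian motion with covariance $\Sigma$ started from $\nu^1$. Then, for $w\in[0,1]$,*
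$$(1-w)P^0+wP^1\in\mathcal C_{s,t}\big((1-w)\nu^0+w\nu^1\big).$$

**Lemma 3 (Carrying a label).** *Let $\ell:\mathbb R^D\to\{1,\dots,m\}$ be Borel, and let $\Sigma_1,\dots,\Sigma_m\in\mathcal A$ be singular. For every $\nu$ and $\varepsilon>0$ there are $P\in\mathcal C_{s,t}(\nu)$ and a Borel decoder $\hat\ell:\mathbb R^D\to\{1,\dots,m\}$ such that*
$$\mathbb E_P\int_s^t|A_u-\Sigma_{\ell(Z_s)}|\,du\le\varepsilon,\qquad P\big(\hat\ell(Z_t)\ne\ell(Z_s)\big)\le\varepsilon.$$

## 5 Application to robust hedging

As in Cao et al. (2026, Section 6.1), the lower price of a payoff over a class of models is the infimum of its expectation. Let $Y,Y'$ be standard scalar Brownian motions on $[0,3]$, or standard Gaussian random walks, started at $0$. Set
$$\Delta_n=Y_n-Y_n',\qquad \zeta=\operatorname{sgn}(2Y_1-Y_2),\qquad \xi=|\Delta_2|-\zeta\,|\Delta_3|.$$
Write $\mathfrak m=\mathbb E|Y_1|\approx0.798$.

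**Proposition 1 (Exact prices).** *The lower prices of $\xi$ are as follows.*

| | Class of models | Lower price |
|---|---|---|
| (a) | All bi-causal couplings, in discrete or continuous time | $-\mathfrak m$, attained |
| (b) | Markov bi-causal couplings in discrete time | $-\mathfrak m$, not attained |
| (c) | $\mathcal M_{\rm bc}$ or $\mathcal L$ for the two Brownian assets | $0$ |
| (d) | $\mathcal L$ with one or more additional Brownian assets | $-\mathfrak m$ |

Rows (a) and (b) show that the closure in Theorem 1 is needed. Rows (b) and (c) show that a Markov simulator on a time grid can produce prices that no diffusion model of the two assets approaches. In row (d), the extra asset serves only to store $\zeta$.

## 6 Discussion

For atomless Markov sequences, and for Brownian marginals with $D-d_1\ge2$, restricting to Markov couplings does not change the optimal value of any bounded continuous path-dependent cost. For two scalar Brownian assets it can. The same conclusions hold for Black–Scholes assets, by a change of variables in each coordinate.

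Three questions remain open here. First, we give no rate in Theorem 3, and the derivative and ellipticity bounds of our approximating models are not uniform. Second, that proof uses exactly invariant affine subspaces, so it does not cover general diffusion marginals. Third, when $D-d_1=1$ we do not know whether $\overline{\mathcal L}$ is all of $\mathcal M_{\rm bc}$.

## References

- Altschuler, J., J. Weed, P. Rigollet (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS* 30.
- Backhoff, J., M. Beiglböck, Y. Lin, A. Zalashko (2017). Causal transport in discrete time and applications. *SIAM J. Optim.* 27.
- Bartl, D., M. Beiglböck, G. Pammer (2021). The Wasserstein space of stochastic processes. arXiv:2104.14245.
- Beiglböck, M., D. Lacker (2018). Denseness of adapted processes among causal couplings. arXiv:1805.03185.
- Beiglböck, M., G. Pammer, W. Schachermayer (2022). From Bachelier to Dupire via optimal transport. *Finance Stoch.* 26.
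- Beiglböck, M., G. Pammer, S. Schrott (2022). Denseness of biadapted Monge mappings. arXiv:2210.15554.
- Brunick, G., S. Shreve (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23.
- Camar-Eddine, M., P. Seppecher (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12.
- Cao, H., J. Hoekstra, R. Xu, Y. Xu, R. Zhang (2026). Scalable bi-causal optimal transport via KL relaxation and policy gradients. arXiv:2605.17271.
- Cont, R., F. R. Lim (2024). Causal transport on path space. arXiv:2412.02948.
- Émery, M. (2005). On certain almost Brownian filtrations. *Ann. Inst. H. Poincaré Probab. Statist.* 41.
- Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71.
- Hobson, D. (1998). Volatility misspecification, option pricing and superreplication via coupling. *Ann. Appl. Probab.* 8.
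- Langnau, A. (2009). Introduction into "local correlation modelling". arXiv:0909.3441.
- Lindvall, T., L. C. G. Rogers (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14.
- Lowther, G. (2009). Limits of one-dimensional diffusions. *Ann. Probab.* 37.
- Mörters, P., Y. Peres (2010). *Brownian Motion.* Cambridge University Press.
- Moulos, V. (2021). Bicausal optimal transport for Markov chains via dynamic programming. *IEEE ISIT*; arXiv:2010.06831.
- Pammer, G., B. A. Robinson, W. Schachermayer (2022). A regularized Kellerer theorem in arbitrary dimension. arXiv:2210.13847.
- Yamada, T., S. Watanabe (1971). On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11.

## A Omitted proofs in Section 2

### A.1 Proof of Theorem 1

On couplings of $\mu$ and $\mu'$, the map $\pi\mapsto\mathbb E_\pi[f(Y)g(Y')]$ is weakly continuous for bounded Borel $f,g$. To see this, approximate $f$ in $L^1(\mu)$ and $g$ in $L^1(\mu')$ by uniformly bounded continuous functions. Bi-causality is the vanishing of a family of such expectations, so $\Pi_{\rm bc}(\mu,\mu')$ is closed.

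For density, fix $\pi\in\Pi_{\rm bc}(\mu,\mu')$ and $\varepsilon>0$. Below, $\|\cdot\|$ is the $\ell^1$ norm.

*Step 1: Partitions.* Choose finite Borel partitions $\mathcal P_N,\dots,\mathcal P_0$ of $S$, in this order, with two properties:

- the cells of $\mathcal P_n$ with diameter above $\varepsilon$ have total $\mu_n$-mass at most $\varepsilon$;
- the vector $t_n(y)=(T_n(C\,|\,y))_{C\in\mathcal P_n}$ varies by at most $\varepsilon$ on each cell of $\mathcal P_{n-1}$.

Do the same for $\mu'$, and let $X_n$ be the pair of cells that contains $Z_n$. Let $r_n(\cdot\,|\,x)$ be the $\pi$-law of $X_n$ given $X_{0:n-1}=x$, chosen arbitrarily if $x$ has probability zero. If $x$ has positive probability and $(y,y')$ lies in its last pair of cells, bi-causality shows that the marginals of $r_n(\cdot\,|\,x)$ are within $\varepsilon$ of $t_n(y)$ and $t_n'(y')$.

*Step 2: Colourings.* Fix $n\ge1$ and identify the finite set of all cell histories $x_{0:n-1}$ with a cyclic group $\mathbb Z_m$. Give the dyadic cubes of side $2^{-j}$ independent uniform colours in $\mathbb Z_m$, and call the colouring $\kappa_n$. Put
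$$b_n(y)(C,i)=T_n\big(C\cap\kappa_n^{-1}(i)\,\big|\,y\big),\qquad e_n(y)=\|b_n(y)-t_n(y)\otimes{\rm Unif}(\mathbb Z_m)\|.$$
The entry $b_n(y)(C,i)$ has mean $T_n(C\,|\,y)/m$. Its variance is at most the largest $T_n(\cdot\,|\,y)$-mass of a cube, which tends to $0$ as $j\to\infty$ because there are no atoms. By dominated convergence, some deterministic colouring satisfies $\int e_n\,d\mu_{n-1}\le\varepsilon$. Choose $\kappa_n'$ in the same way.

Let $\phi_n(z)$ be the history $\kappa_n(y)+\kappa_n'(y')$ followed by the pair of time-$n$ cells of $z$. Let $\phi_0(z)$ be the pair of time-$0$ cells of $z$.

*Step 3: Kernels.* Given $z=(y,y')$, put $x=\phi_{n-1}(z)$, $b=b_n(y)$, $b'=b_n'(y')$, and
$$\gamma\big((C,i),(C',i')\big)=\tfrac1m\,r_n(C,C'\,|\,x)\,\mathbf 1\{i+i'=x\}.$$
The marginals $a,a'$ of $\gamma$ are those of $r_n(\cdot\,|\,x)$ with independent uniform colours. We correct them by a rounding step similar to that of Altschuler, Weed and Rigollet (2017). Multiply $\gamma$ by $(1\wedge b/a)\otimes(1\wedge b'/a')$. This removes mass at most $\|a-b\|+\|a'-b'\|$ and leaves marginals below $b$ and $b'$. Adding the normalized product of the two deficits gives a coupling of $b$ and $b'$.

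Define $Q_n(\cdot\,|\,z)$ as follows. Draw cells and colours from this coupling. Then draw the two states independently from $T_n(\cdot\,|\,y)$ and $T_n'(\cdot\,|\,y')$, conditioned on those cells and colours. This is a Borel kernel with exactly the required marginals. If $x$ has positive $\pi$-probability, then
$$\sum_{x_n}\Big(r_n(x_n\,|\,x)-Q_n\big(\phi_n=(x,x_n)\,\big|\,z\big)\Big)^+\le2\varepsilon+e_n(y)+e_n'(y').\tag{A.1}$$

*Step 4: Error bound.* Let $\hat\pi\in\mathcal M_{\rm bc}(\mu,\mu')$ have the initial law of $\pi$ and the kernels $Q_n$. Set
$$E_n=\sum_x\Big(\pi(X_{0:n}=x)-\hat\pi\big(X_{0:n}=\phi_n(Z_n)=x\big)\Big)^+,$$
so that $E_0=0$. We have
$$\hat\pi\big(X_{0:n}=\phi_n(Z_n)=(x,x_n)\big)\ge\mathbb E_{\hat\pi}\Big[\mathbf 1\{X_{0:n-1}=\phi_{n-1}(Z_{n-1})=x\}\,Q_n\big(\phi_n=(x,x_n)\,\big|\,Z_{n-1}\big)\Big].$$
Since $\hat\pi$ has marginals $\mu$ and $\mu'$, (A.1) gives $E_n\le E_{n-1}+4\varepsilon$. The two laws of $X_{0:N}$ are therefore within $4N\varepsilon$ in total variation. By the choice of the cell diameters, $\hat\pi\to\pi$ as $\varepsilon\to0$. ∎

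## B Omitted proofs in Section 3

### B.1 Proof of Theorem 2

*Step 1: Coupling two copies.* Let $P^i\in\Pi_{s,t}(\delta_{z_i})$ for $i=1,2$. Suppose that $V$ is bounded and Borel, that $V(t,\cdot)=g\in\mathcal G$, and that $V(u,Z_u)$ is a right-continuous martingale under both laws. We claim that
$$|V(s,z_1)-V(s,z_2)|\le\mathsf d(z_1,z_2).\tag{B.1}$$

Let $Y^1$ be a Brownian motion from $y_1$. Let $Y^2$ be its reflection in the hyperplane bisecting $y_1$ and $y_2$ until the two meet, and let $Y^2=Y^1$ afterwards. If $y_1=y_2$, they meet at time $s$. Each of these processes is a nonanticipative function of the other. Given them, draw $Y'^1$ and $Y'^2$ independently from the conditional laws $P^i(Y'\in\cdot\,|\,Y=Y^i)$. Then $Z^i=(Y^i,Y'^i)$ has law $P^i$.

Under $P^2$, the increments of $Y$ after time $u$ are independent of $Z_{[s,u]}$. The conditional law of $Y'_{[s,u]}$ given $Y$ thus depends only on $Y_{[s,u]}$. It follows that the conditional law of $Z^2_{[s,u]}$ given the whole of $Z^1$ depends only on $Z^1_{[s,u]}$. Hence martingales of $Z^1$ remain martingales in the joint filtration, and by symmetry so do those of $Z^2$. We may therefore apply optional stopping to $Y'^i$ and $V(u,Z^i_u)$ in the augmented joint filtration.

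*Step 2: Proof of (B.1).* Put $r=|y_1-y_2|$ and $U=Y'^1-Y'^2$. Let $\tau_1$ be the meeting time of $Y^1$ and $Y^2$, and let $\tau_2$ be the first zero of $U$ at or after $\tau_1$. Cap both times at $t$. On $\{\tau_2<t\}$ we have $Z^1_{\tau_2}=Z^2_{\tau_2}$, and on $\{\tau_2=t\}$ we have $V(\tau_2,\cdot)=g$. Therefore
$$|V(s,z_1)-V(s,z_2)|\le\mathbb E|Y^1_{\tau_2}-Y^2_{\tau_2}|+\mathbb E|U_{\tau_2}|.$$
The first term equals $r$, because $|Y^1-Y^2|$ is a martingale. The martingale $U$ does not change sign on $[\tau_1,\tau_2]$, and $d\langle U\rangle_u\le4\,du$. Hence
$$\mathbb E|U_{\tau_2}|=\mathbb E|U_{\tau_1}|\le|y_1'-y_2'|+2\big(\mathbb E[\tau_1-s]\big)^{1/2}.$$
The reflection principle gives $\mathbb P(\tau_1-s>x)\le r/(2\sqrt x)$, so $\mathbb E[\tau_1-s]\le r\sqrt N$. This proves (B.1).

*Step 3: The strong Markov property implies (1).* Let $\pi\in\mathcal M_{\rm bc}$, and let $V$ correspond to $t$ and $g\in\mathcal G$. For almost every $z$, the law of $Z_{[s,t]}$ given $Z_s=z$ belongs to $\Pi_{s,t}(\delta_z)$ and makes $V(u,Z_u)$ a right-continuous martingale. Indeed, right-continuity holds almost surely, and the other requirements reduce to countably many integral identities. By (B.1), $V(s,\cdot)$ is $1$-Lipschitz for $\mathsf d$ on a set of full measure. Its McShane extension from that set satisfies (1).

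*Step 4: The converse.* Assume (1), and fix $t$ and $g\in\mathcal G$. For rational $q<t$, let $f_q$ be the function in (1) with $s=q$, truncated at $\pm\|g\|_\infty$. By martingale regularization, almost surely $M_u=\lim_{q\downarrow u}f_q(Z_q)$ exists for all $u<t$. With $M_t=g(Z_t)$, it is a right-continuous martingale.

Choose rationals $q_j(u)\in(u,t)$ that tend to $u$ and are Borel in $u$. Set $V(u,z)=\limsup_j f_{q_j(u)}(z)$ for $u<t$, and $V(t,\cdot)=g$. Since $|f_q(Z_q)-f_q(Z_u)|\le\mathsf d(Z_q,Z_u)$ and paths are continuous, almost surely $V(u,Z_u)=M_u$ for all $u$. Thus $\pi\in\mathcal M_{\rm bc}$.

*Step 5: Compactness.* Let $\pi^j\in\mathcal M_{\rm bc}$ converge to $\pi$, and fix $s,t,g$. By the Arzelà–Ascoli theorem, the corresponding truncated functions $f^j$ converge locally uniformly along a subsequence. Their limit $f$ is $1$-Lipschitz for $\mathsf d$. For bounded continuous $\Phi$, the identities
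$$\mathbb E_{\pi^j}\big[(g(Z_t)-f^j(Z_s))\,\Phi(Z_{[0,s]})\big]=0$$
pass to the limit. So $\pi$ satisfies (1), and $\mathcal M_{\rm bc}$ is a closed subset of the compact set $\Pi_{\rm bc}$.

The inclusion is strict. Take the non-Markov minimizer in part (a) of Appendix D, rescale it to $[0,N]$, and append independent coordinates to $Y$. ∎

## C Omitted proofs in Section 4

We use the supporting Lemmas C.1–C.4, proved in Section C.5, and two elementary facts.

First, the Burkholder–Davis–Gundy inequality gives, uniformly over all laws in all sets $\Pi_{s,t}(\nu)$,
$$\mathbb E\sup_{u\le u'\le u+h}|Z_{u'}-Z_u|^4\le Ch^2.\tag{C.1}$$

Second, regular fields can be *patched*. If $\sigma_1,\sigma_2$ are regular and $\vartheta:\mathbb R^D\to\mathbb R$ is Lipschitz, then the block matrix $(\sigma_1\sin\vartheta,\ \sigma_2\cos\vartheta)$ is regular. We can therefore prescribe different regular fields on finitely many sets at positive distance from one another. By pathwise uniqueness, the patched diffusion follows a prescribed field as long as it stays in the interior of the corresponding set.

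### C.1 Proof of Lemma 1

Normalize so that $H=\{v\cdot z\in b+\delta\mathbb Z\}$ with $|v|=1$.

*Step 1: Two conserved coordinates.* We construct vectors $v_1,v_2$ and matrices $\Sigma_1,\Sigma_2\in\mathcal A$ with $v_1\ne0$ and
$$\Sigma_1v_1=0,\qquad v_2^\top\Sigma_1v_2>0,\qquad\Sigma_2v_1=\Sigma_2v_2=0,\qquad v^\top\Sigma_2v\ge1.\tag{C.2}$$
Let $\Sigma_1$ make the first coordinates of blocks $1$ and $2$ move identically, with no other correlations. Let $v_1\cdot z$ be their difference.

If $k\ge3$, obtain $\Sigma_2$ by also tying the first coordinate of block $3$ to that of block $1$. If $k=2$, then $d_1\ge d_2\ge2$, and we instead tie the second coordinates of the two blocks to each other. In either case, let $v_2\cdot z$ be the difference of the newly tied pair. The first three conditions in (C.2) hold.

These conditions, and membership in $\mathcal A$, survive the substitution $(\Sigma_i,v_i)\mapsto(E\Sigma_iE,Ev_i)$ for a diagonal matrix $E$ of signs. The average of $E\Sigma_2E$ over all such $E$ is $I$. Some $E$ therefore gives the last condition as well. Set $p(z)=(v_1\cdot z,\ v_2\cdot z)$.

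*Step 2: Construction.* By Lemma C.1 and a diagonal argument, we may assume that $P$ has a smooth covariance field $a\succeq\lambda I$, where $0<\lambda\le1$. Fix a small $r>0$ and put $h=r^5$. By patching, choose a regular field $\sigma_r$ whose covariance is $\Sigma_2$ within distance $r$ of $H$, is $a$ beyond distance $2r$, and is a convex combination of the two in between. Then $v^\top\sigma_r\sigma_r^\top v\ge\lambda$.

We build a law $P^r$ in rounds. A round starts at a deterministic time $s_i$ at which $Z_{s_i}\notin H$ almost surely. This holds for $s_0=s$. Each round has two phases.

1. *Alignment.* By (C.1), we can choose $0<\theta<\min(h^2,t-s_i)$ so that any continuation hits $H$ during $[s_i,s_i+\theta]$ with probability at most $h^2$. On the first half of this interval, use covariance $I$ until $v_1\cdot Z\in c_1+\delta'\mathbb Z$, and then $\Sigma_1$. On the second half, use $\Sigma_1$ until $v_2\cdot Z\in c_2+\delta'\mathbb Z$, and then $\Sigma_2$. The second half leaves $v_1\cdot Z$ unchanged. By Lemma C.3, a small rational $\delta'$ ensures that $p(Z_{s_i+\theta})\in c+\mathbb Q^2$ with probability at least $1-h^2$.

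2. *Run.* Use $\sigma_r$ until time $s_{i+1}$. If $t-s_i\le h$, take $s_{i+1}=t$ and stop. Otherwise choose $s_{i+1}\in(s_i+h/2,s_i+h)$ with $Z_{s_{i+1}}\notin H$ almost surely. Almost every time has this property, by the occupation times formula and $d\langle v\cdot Z\rangle_u\ge\lambda\,du$.

There are $O(1/h)$ rounds. By Lemmas C.2 and C.3, $P^r\in\mathcal C_{s,t}(\nu)$.

*Step 3: The path avoids $K$.* Consider the event that, in every round, the alignment succeeds without hitting $H$ and the path has diameter less than $r$. By (C.1), its complement has probability $O(h+h/r^4)=O(r)$.

On this event, a run that visits $H$ stays within distance $r$ of $H$ throughout. Its covariance is then $\Sigma_2$, so $p(Z)$ keeps its value in $c+\mathbb Q^2$. Since $K\subset H$ and $p(K)$ misses $c+\mathbb Q^2$, the path avoids $K$.

*Step 4: Convergence.* For $4r<\delta$, let $F$ be a $\delta$-periodic function with Lipschitz derivative and
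$$F''=\mathbf 1\{{\rm dist}(\cdot,b+\delta\mathbb Z)\le2r\}-4r/\delta.$$
Its oscillation is at most $4r\delta$. The Itô–Tanaka formula for $F(v\cdot Z)$ gives
$$\mathbb E_{P^r}\int_s^t\mathbf 1\{{\rm dist}(Z_u,H)\le2r\}\,d\langle v\cdot Z\rangle_u\le8r\delta+4rD(t-s)/\delta.$$
The runs therefore spend expected time $O(r/\lambda)$ within distance $2r$ of $H$. The alignments last $O(h)$ in total. At all other times $A_u=a(u,Z_u)$. Lemma C.1 yields $P^r\to P$ as $r\to0$. ∎

### C.2 Proof of Lemma 2

Take $p$ from Lemma 1. Under $P^1$, the process $p(Z)$ is a possibly degenerate planar Brownian motion. Its range almost surely has zero area, by Lévy's theorem (Mörters and Peres 2010, Chapter 2). By Fubini's theorem, the points that it hits with positive probability form a Lebesgue null set. We can thus choose $c$ so that $p(Z)$ almost surely avoids $c+\mathbb Q^2$. Also, $Z$ stays in $H$ because $\Sigma v=0$.

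Fix $\varepsilon>0$. By inner regularity, some compact set of paths with these two properties has $P^1$-probability above $1-\varepsilon$. The union $K$ of their ranges is a compact subset of $H$, and $p(K)$ misses $c+\mathbb Q^2$.

The paths that avoid $K$ form an open set. Lemma 1 and the portmanteau theorem therefore give a regular field $\sigma$ such that $P^\sigma_{\nu^0}$ is within Prokhorov distance $\varepsilon$ of $P^0$ and avoids $K$ with probability above $1-\varepsilon$. For some $\eta>0$, its paths stay more than $\eta$ away from $K$ with probability above $1-\varepsilon$.

Patch $\Sigma^{1/2}$ on the $\eta/2$-neighbourhood of $K$ with $\sigma$ outside the $\eta$-neighbourhood. Started from $\nu^1$, the patched diffusion is within $\varepsilon$ of $P^1$ in total variation. Started from $\nu^0$, it is within $\varepsilon$ of $P^\sigma_{\nu^0}$. Its law is linear in the initial distribution, so letting $\varepsilon\to0$ proves the lemma. ∎

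### C.3 Proof of Lemma 3

It suffices to obtain both bounds with a constant multiple of $\varepsilon$.

*Step 1: Choosing the gratings.* Choose compact sets $K_i\subset\ell^{-1}(i)$ of total $\nu$-mass above $1-\varepsilon$. Their mutual distances exceed some $3\eta>0$. By (C.1), choose $s'\in(s,t)$ with $s'-s\le\varepsilon$ such that the open event
$$O=\Big\{\sup_{s\le u\le s'}|Z_u-Z_s|<\eta\Big\}$$
has probability above $1-\varepsilon$ under every bi-causal law, whatever its initial distribution.

Pick unit vectors $v_i\in\ker\Sigma_i$, and put $H_i=\{v_i\cdot z\in b_i+\delta\mathbb Z\}$ with $\delta^2\le\varepsilon(s'-s)$. Let $R^i$ be the subprobability law on $[s,t]$ that starts from $\nu|_{K_i}$, uses covariance $I$ until it hits $H_i$, and uses $\Sigma_i$ afterwards.

Among the shifts, $R^i$ depends only on $b_i$, and it does so measurably. For fixed $b_i$ and $j\ne i$, all but countably many $b_j$ satisfy
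$$R^i(Z_{s'}\in H_j\text{ or }Z_t\in H_j)=0.\tag{C.3}$$
By Fubini's theorem, we can fix the shifts so that (C.3) holds for all $i\ne j$.

*Step 2: Writing the label.* By Lemma C.3, each $R^i$, restricted to $[s,s']$, is a limit of laws $R^{i,n}$ of regular fields started from $\nu|_{K_i}$. For each $n$, patch these fields on the $\eta$-neighbourhoods of the sets $K_i$. Started from $\nu$, the patched law dominates $\sum_i\mathbf 1_OR^{i,n}$. Since $O$ is open, any limit point $R\in\mathcal C_{s,s'}(\nu)$ satisfies
$$R\ge\sum_i\mathbf 1_OR^i\quad\text{on }C([s,s'];\mathbb R^D).$$

*Step 3: Following the label.* Let $\nu'$ be the law of $Z_{s'}$ under $R$. Put
$$G_i=H_i\setminus\bigcup_{j>i}H_j,\qquad G_0=\mathbb R^D\setminus\bigcup_{j\ge1}H_j,\qquad\Sigma_0=I.$$
Let $Q$ start from $\nu'$ and use the constant covariance $\Sigma_i$ on $[s',t]$ when $Z_{s'}\in G_i$. The sets $G_0,\dots,G_{i-1}$ are disjoint from $H_i$, while $G_i\subset H_i$. Lemma 2 therefore lets us add these populations one at a time, omitting those of zero mass. Hence $Q\in\mathcal C_{s',t}(\nu')$.

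By Lemma C.2, the concatenation $P$ of $R$ and $Q$ lies in $\mathcal C_{s,t}(\nu)$. On $\{Z_{s'}\in G_i\}$, both $P$ and $R^i$ continue with covariance $\Sigma_i$. Therefore
$$P\ge\sum_{i=1}^m\mathbf 1_{O\cap\{Z_{s'}\in G_i\}}R^i.$$
By Lemma C.3 and (C.3), the right side has mass at least $1-3\varepsilon$. Under its $i$-th term we have $\ell(Z_s)=i$, $Z_t\in G_i$, and $A_u=\Sigma_i$ on $[s',t]$. Define $\hat\ell=i$ on $G_i$ for $i\ge1$, and $\hat\ell=1$ on $G_0$. Both bounds follow. ∎

### C.4 Proof of Theorem 3

By Lemma C.1, $\overline{\mathcal L}=\mathcal C_{0,N}(\delta_0)$. By Lemma C.4, it suffices to show that this set contains each law $\pi$ with covariance
$$\alpha(u,Z)=\alpha_j(Z_{t_0},\dots,Z_{t_j}),\qquad u\in(t_j,t_{j+1}],\tag{C.4}$$
where $0=t_0<\dots<t_n=N$ and the $\alpha_j$ are continuous with values in $\mathcal A$. Fix $\varepsilon>0$ and an integer $M\ge1/\varepsilon$. Constants below depend only on $n$, $N$ and $D$.

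*Step 1: Finite labels.* By tightness and uniform continuity on compact sets, there is a Borel map $q:\mathbb R^D\to\mathbb R^D$ with finite range such that
$$\mathbb E\big|\alpha_j(q(Z_{t_0}),\dots,q(Z_{t_j}))-\alpha_j(Z_{t_0},\dots,Z_{t_j})\big|\le\varepsilon$$
for all $j$ and all laws in $\Pi_{\rm bc}$. On $(t_j,t_{j+1}]$, the labels will be the words $x\in q(\mathbb R^D)^{j+1}$.

*Step 2: Singular covariances.* Take a line through $\Sigma\in\mathcal A$ whose direction is a nonzero symmetric matrix with zero diagonal blocks. It meets $\mathcal A$ in a compact segment, whose endpoints must be singular. Thus $\Sigma$ is a convex combination of two singular elements of $\mathcal A$. In particular, each $\alpha_j(x)$ is within $C/M$ of the average of a list of $M$ singular elements.

Divide $(t_j,t_{j+1}]$ into $M^2$ equal slots. For each word $x$, assign matrices to the slots by repeating its list $M$ times. The integral of this schedule over any initial part of the interval is within $C/M$ of that of $\alpha_j(x)$.

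*Step 3: Construction.* Apply Lemma 3 on the successive slots, with the scheduled matrices and tolerance $\varepsilon/M^2$. Each slot starts from the terminal law of the preceding slot, whose decoder we denote by $\hat\ell$. The label function is

- $q$ in the very first slot;
- $(\hat\ell,q)$ in the first slot after each $t_j$ with $j\ge1$;
- $\hat\ell$ in all other slots.

By Lemma C.2, the concatenated law $P^\varepsilon$ lies in $\mathcal C_{0,N}(\delta_0)$. With probability at least $1-n\varepsilon$, all decoders are correct. In that case the label throughout $(t_j,t_{j+1}]$ is $(q(Z_{t_0}),\dots,q(Z_{t_j}))$. Combining this with Steps 1 and 2 and the first bound in Lemma 3 gives
$$\sup_{t\le N}\ \mathbb E_{P^\varepsilon}\Big|\int_0^t\big(A_u-\alpha(u,Z)\big)\,du\Big|\le C\varepsilon.$$
Only one law satisfies (C.4), because on each interval $Z$ is conditionally a Brownian motion with known covariance. Lemma C.1 gives $P^\varepsilon\to\pi$. ∎

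### C.5 Supporting lemmas and proofs

These lemmas use standard arguments and hold in all dimensions.

**Lemma C.1 (Identifying limits).** *Let $\alpha(u,Z)\in\mathcal A$ be Borel, nonanticipative, and continuous in the path. Suppose that exactly one $P\in\Pi_{s,t}(\nu)$ has covariance $\alpha$. If $P^j\in\Pi_{s,t}(\nu)$ and*
$$\mathbb E_{P^j}\Big|\int_s^{t'}\big(A_u-\alpha(u,Z)\big)\,du\Big|\to0\quad\text{for every }t'\in[s,t],$$
*then $P^j\to P$. In particular, the laws of uniformly positive definite fields with bounded derivatives of all orders are dense in $\mathcal C_{s,t}(\nu)$.*

*Proof.* Under $P^j$, the process $(Z_{t'}-Z_s)(Z_{t'}-Z_s)^\top-\int_s^{t'}A_u\,du$ is a martingale. By the hypothesis and the uniform integrability from (C.1), the same process with $\alpha$ in place of $A$ is a martingale under every limit point. Compactness and uniqueness give $P^j\to P$.

For the last claim, take $\alpha=\sigma\sigma^\top$ with $\sigma$ regular. Uniqueness holds because $\sigma$ is Lipschitz in space. Mollify $(1-\varepsilon)\sigma\sigma^\top+\varepsilon I$ at scale $\varepsilon$, after extending it constantly beyond the time interval. These fields take values in $\mathcal A$. They converge to $\sigma\sigma^\top$ uniformly away from the endpoints of the time strips. ∎

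**Lemma C.2 (Concatenation).** *Let $R\in\mathcal C_{s,s'}(\nu)$ have terminal law $\nu'$, and let $Q\in\mathcal C_{s',t}(\nu')$. Their concatenation, with the two pieces conditionally independent given $Z_{s'}$, belongs to $\mathcal C_{s,t}(\nu)$.*

*Proof.* First let $Q=P^\sigma_{\nu'}$. Approximate $R$ by regular fields, and continue each of them with $\sigma$. The resulting fields are regular. Their laws converge to the concatenation, because $z\mapsto P^\sigma_{\delta_z}$ is weakly continuous.

In general, write $Q=\lim Q^j$ with $Q^j=P^{\sigma_j}_{\nu'}$. Let $F$ and $G$ be bounded continuous functions of the first and second pieces. The expectation of $FG$ under the concatenation of $R$ and $Q^j$ is $\mathbb E_{Q^j}[f(Z_{s'})G]$, where $f(z)=\mathbb E_R[F\,|\,Z_{s'}=z]$. Approximating $f$ in $L^1(\nu')$ by bounded continuous functions shows that this tends to $\mathbb E_Q[f(Z_{s'})G]$. ∎

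**Lemma C.3 (Absorption).** *Let $H=\{v\cdot z\in b+\delta\mathbb Z\}$, and let $\Sigma,\Sigma'\in\mathcal A$ satisfy $v^\top\Sigma v>0$ and $\Sigma'v=0$. The law that starts from $\nu$, uses $\Sigma$ until the hitting time $\tau$ of $H$, and uses $\Sigma'$ afterwards belongs to $\mathcal C_{s,t}(\nu)$. Under this law,*
$$\mathbb P(Z_t\notin H)\le\frac{\delta^2}{(t-s)\,v^\top\Sigma v}.$$

*Proof.* The bound follows from $\mathbb E[\tau-s]\le\delta^2/(v^\top\Sigma v)$. Realize the law by
$$dZ=\mathbf 1_{u<\tau}\,\Sigma^{1/2}dB+\mathbf 1_{u\ge\tau}\,\Sigma'^{1/2}dB',$$
with independent Brownian motions $B,B'$. Let $\vartheta(z)$ increase linearly in ${\rm dist}(v\cdot z,b+\delta\mathbb Z)$, from zero to a right angle at distance $\eta$, and be constant beyond. With the same starting point, solve
$$dZ^\eta=\sin\vartheta(Z^\eta)\,\Sigma^{1/2}dB+\cos\vartheta(Z^\eta)\,\Sigma'^{1/2}dB'.$$
This field is regular. We have $Z^\eta=Z$ until the time $\tau_\eta$ at which the distance is first at most $\eta$, and $\tau_\eta\uparrow\tau$ as $\eta\downarrow0$.

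The martingale $v\cdot Z^\eta$ solves a scalar equation whose Lipschitz coefficient vanishes on $b+\delta\mathbb Z$. It therefore stays in one interval of length $\delta$. At time $\tau_\eta$ it is within $\eta$ of an endpoint, so its remaining conditional variance is at most $\eta\delta$. Hence
$$v^\top\Sigma v\ \mathbb E\int_{\tau_\eta\wedge t}^t\sin^2\vartheta(Z^\eta_u)\,du\le\eta\delta.$$
Since $(1-\cos\vartheta)^2\le\sin^2\vartheta$, Doob's inequality gives
$$\mathbb E\sup_u|Z^\eta_u-Z_u|^2\le C\Big(\mathbb E[\tau\wedge t-\tau_\eta\wedge t]+\frac{\eta\delta}{v^\top\Sigma v}\Big)\to0.\qquad∎$$

**Lemma C.4 (Feedback approximation).** *The laws of the form (C.4) with continuous $\alpha_j$ are dense in $\Pi_{\rm bc}$.*

*Proof.* On an extension of the probability space, write $Z=\int A^{1/2}dB$. Lagged time averages approximate $A$ in $L^1(du\otimes\mathbb P)$ by adapted step processes with values in $\mathcal A$. Their square roots converge in $L^2$. We may thus assume that $A$ equals a variable $A^{(j)}$, known at time $t_j$, on each interval $(t_j,t_{j+1}]$. We may refine this grid as much as we like.

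Consider the sequence $A^{(0)},Z_{t_1},A^{(1)},Z_{t_2},\dots$. Given the earlier terms, $Z_{t_{j+1}}-Z_{t_j}$ is centred Gaussian with covariance $(t_{j+1}-t_j)A^{(j)}$. Sample each $A^{(j)}$ from its conditional law given the earlier terms, using independent uniform variables extracted from one uniform variable $U$. This produces a bi-causal process $\tilde Z$ whose covariances are Borel functions of $(U,\tilde Z_{t_0},\dots,\tilde Z_{t_j})$. It has the same law as $Z$ on the grid. By (C.1), the path laws are close when the mesh is small.

To remove $U$, run covariance $I$ on a short initial interval and compute $U$ from the endpoint. Then follow the increments of $\tilde Z$ until time $N$. By (C.1), this changes the law arbitrarily little. The result has the form (C.4) with Borel $\alpha_j$.

Finally, apply the theorems of Lusin and Tietze and project onto $\mathcal A$. This replaces each $\alpha_j$ by a continuous function that agrees with it outside a set of probability $\varepsilon$ under this law. With the same driving noise, the two processes coincide except with probability at most $n\varepsilon$. ∎

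## D Omitted proofs in Section 5

### D.1 Proof of Proposition 1

The sign $\zeta$ is symmetric, known at time $2$, and independent of $Y_2$. The payoff $\xi$ has linear growth and is almost surely continuous under every coupling. Since the marginals are fixed, $\pi\mapsto\mathbb E_\pi\xi$ is weakly continuous.

*Part (a).* The triangle inequality gives
$$\xi\ge-\mathbf 1\{\zeta=1\}\,|\Delta_3-\Delta_2|.$$
Bi-causality gives $\mathbb E[\,|\Delta_3-\Delta_2|\mid\mathcal F_2]\le2\mathfrak m$. Hence $\mathbb E\xi\ge-\mathfrak m$. Equality holds if $Y'=Y$ until time $2$, after which the increments are equal when $\zeta=-1$ and opposite when $\zeta=1$.

We show that no minimizer is Markov. On $\{\zeta=-1\}$, equality forces $\Delta_2=\Delta_3=0$. On $\{\zeta=1\}$, it forces $\Delta_3-\Delta_2=2(Y_3-Y_2)$ and $\Delta_2(\Delta_3-\Delta_2)\ge0$, so again $\Delta_2=0$. Thus, almost surely,
$$Z_2=(Y_2,Y_2)\qquad\text{and}\qquad\{\Delta_3=0\}=\{\zeta=-1\}.$$
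The conditional probability of $\{\Delta_3=0\}$ is therefore $1/2$ given $Z_2$, but it is $0$ or $1$ given the whole past.

*Parts (b) and (d).* The values follow from part (a), the continuity of $\mathbb E_\pi\xi$, and Theorems 1 and 3. Non-attainment in (b) was just shown.

*Part (c).* Let $\pi\in\mathcal M_{\rm bc}$. Apply (1) with $s=2$, $t=3$ and $g(y,y')=|y-y'|\wedge L$. Then $|f(Y_2,Y_2')-f(Y_2,Y_2)|\le|\Delta_2|$, so
$$\mathbb E[\zeta g(Z_3)]=\mathbb E[\zeta f(Z_2)]\le\mathbb E[\zeta f(Y_2,Y_2)]+\mathbb E|\Delta_2|=\mathbb E|\Delta_2|.$$
Letting $L\to\infty$ gives $\mathbb E_\pi\xi\ge0$. The models with constant correlation tending to $1$ belong to $\mathcal L$, and their prices tend to $0$. ∎
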